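# Prediction Sets for Sequential Counterfactual Decisions: Horizon, Memory, and a Sharp Poisson Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

For a single decision, a risk-averse agent loses nothing by acting on prediction sets. Zheng and Jin (2026) show that action-indexed sets and the max–min rule reproduce the best high-probability utility certificate, under either policy-coupled or universal coverage. Many counterfactual problems unfold over several stages, with a prediction set for the next state at each state–action pair. We determine how much of the equivalence survives.

Over $H$ stages, the answer is the Poisson tail $F_H(\alpha)=\mathbb P\{\mathrm{Poisson}(\log\frac1{1-\alpha})\ge H\}\approx\alpha^H/H!$. Every certificate that fails with probability at most $F_H(\alpha)$ is matched by memoryless sets that cover the trajectory of every policy with probability $1-\alpha$. Our main result is that no larger number can replace $F_H(\alpha)$, even if only the induced policy must be covered and the sets carry any fixed amount of memory. The worst-case fraction of the optimal value that prediction sets retain is exactly $\alpha/F_H^{-1}(\alpha)$, which is 24% for two stages at $\alpha=0.1$. The extremal problems are Markov chains built from Ramsey's theorem and Hilbert's inequality.

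## 1 Introduction

### 1.1 Prediction sets, planning, and counterfactual decisions

Prediction sets divide the work between a forecaster and a decision-maker. The forecaster says which outcomes are plausible, and the decision-maker guards against the worst of them. Kiyani et al. (2025) proved that this division is free for an agent who wants a high-probability lower bound on utility, called a *utility certificate*.

Zheng and Jin (2026) extended the conclusion to outcomes that depend on the action. They showed that three programs have the same value: direct optimization over policies and certificates, optimization over sets that cover the outcome of the policy they induce (*policy-coupled coverage*), and optimization over sets that cover the outcome of every policy (*universal coverage*).

**Sequential decision-making.** A treatment is often one of several, and its immediate outcome is the state in which the next is chosen. The forecaster then supplies a set for the next state at each state and action, and the max–min rule becomes a robust dynamic program. Each set is chosen with only the current state in view, or perhaps a short summary of the past, although the certificate concerns the end of the trajectory. We ask:

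> *Which certificates can stagewise prediction sets deliver over $H$ stages, and do weaker coverage or additional memory help?*

### 1.2 Preview of results

For $\alpha\in(0,1)$, let $\lambda=\log\frac1{1-\alpha}$ and define
$$
F_H(\alpha)=\mathbb P\{\mathrm{Poisson}(\lambda)\ge H\}=\mathbb P(E_1+\dots+E_H\le\lambda),\tag{1}
$$
where the $E_h$ are independent standard exponentials. This is a continuous increasing bijection of $(0,1)$. It satisfies $F_H(\alpha)\le F_1(\alpha)=\alpha$, and $F_H(\alpha)\sim\alpha^H/H!$ as $\alpha\to0$.

Our first result is a guarantee. Every certificate that fails with probability at most $F_H(\alpha)$ is dominated by that of explicit memoryless sets with universal coverage $1-\alpha$ (Theorem 1).

Our main result shows that this cannot be improved (Theorem 2). One might expect $H$ stages to cost a Bonferroni factor $H$, but they raise the level to the power $H$. The lower bound holds under policy-coupled coverage, for randomized sets, with the distribution known, and with any fixed number of memory states. Together, the two theorems also give the exact worst-case loss in value (Corollary 3). At $\alpha=0.1$ the numbers are as follows.

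| Stages $H$ | 1 | 2 | 3 | 5 |
|---|---|---|---|---|
| Largest failure level that 90% sets always match | $0.1$ | $5.2\times10^{-3}$ | $1.8\times10^{-4}$ | $9.9\times10^{-8}$ |
| Worst-case fraction of value retained | $1$ | $0.24$ | $0.15$ | $0.11$ |

Finally, two small examples show that each of the one-stage equivalences fails separately for memoryless sets (Proposition 4).

### 1.3 Related work

The closest work is Zheng and Jin (2026), whose objective, coverage notions and threshold sets we extend. Other continuations of Kiyani et al. (2025) treat expected loss (Wang and Dobriban, 2026), action-conditional guarantees (Zhu et al., 2026), and other risk criteria (Farzaneh and Simeone, 2026a,b). All concern a single decision. Conformal sets are also used in planning and for one-step world models (Lindemann et al., 2023; Mittal and Gupta, 2026), where the focus is validity.

Our max–min recursion is robust dynamic programming (Iyengar, 2005; Nilim and El Ghaoui, 2005). Iancu et al. (2015) ask how well compositions of one-step risk measures approximate a static one. They treat coherent measures, a class that excludes quantiles. Static quantiles can be optimized exactly by adding a continuous risk level to the state (Li et al., 2022; Hau et al., 2024). Hau et al. draw this level uniformly at each stage, and the proof of Theorem 1 uses the same device. To our knowledge, the exact cost of doing without such an augmentation was not known.

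The lower bound needs a random increasing sequence that hides how two of its subsets interleave (Lemma 5). Sequences that hide the position of *one* subset are due to Jakobsen (2015); see also Jakobsen et al. (2016). For two singletons, the lemma expresses the small discrepancy of the greater-than function (Viola, 2015; Braverman and Weinstein, 2016). Our use of the Hilbert matrix goes back to Kwapień and Pełczyński (1970), and our Ramsey step resembles that of Alon et al. (2019). The lemma can be viewed as a finite relative of Kallenberg's (1992) theory of spreadable arrays.

## 2 A framework for multi-stage counterfactual decisions

Section 2.1 gives the objective, Section 2.2 the prediction sets and the plan they induce, and Section 2.3 the coverage notions. We write $[n]=\{1,\dots,n\}$.

An *$H$-stage problem* has finite state spaces $\mathcal S_0,\dots,\mathcal S_H$, a finite action set $\mathcal A$, and a random baseline state $X=S_0$. Taking action $a$ in state $s$ at stage $h$ yields the potential outcome $Y_h(s,a)\sim P_h(\cdot\mid s,a)$, independently of the past. The realized state is $S_h=Y_h(S_{h-1},A_h)$.

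The final state has a real score $r(S_H)$, and the utility is $u(X,r(S_H))$. Here $u(x,\cdot):(-\infty,\infty]\to[0,u_{\max}]$ is nondecreasing, with $u(x,\infty)=u_{\max}>0$. Examples are a bounded score itself, and the indicator that the score reaches a target set at baseline.

A policy $\pi$ chooses actions from the full history. As in Zheng and Jin (2026, Appendix A), policies, certificates and sets may all depend on an independent uniform seed $\Xi$, which we usually omit from the notation.

### 2.1 Risk-averse objective

The direct problem is
$$
\mathrm{OPT}(\alpha)=\sup_{\pi,\ \eta\le u_{\max}}\Big\{\mathbb E[\eta(X)]:\ \mathbb P^\pi\big(u(X,r(S_H))\ge\eta(X)\big)\ge1-\alpha\Big\}.\tag{RA-DPO}
$$
For finite spaces, the problem of Zheng and Jin is the case $H=1$, with final state $(a,Y(a))$ and their utility as the score.

### 2.2 Stagewise prediction sets and set-based plans

An *interface $C$ with memory $B$* consists of sets $C_h(m,s,a)\subseteq\mathcal S_h$ and update maps $\varphi_h(m,s,a)\in[B]$, indexed by $m\in[B]$, $s\in\mathcal S_{h-1}$ and $a\in\mathcal A$. The memory starts at $M_0=1$ and evolves by $M_h=\varphi_h(M_{h-1},S_{h-1},A_h)$. If $B=1$, we call the interface *memoryless* and drop $m$.

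The agent plans against the worst state in each set:
$$
W_H(m,s)=r(s),\qquad W_{h-1}(m,s)=\max_{a\in\mathcal A}\ \min_{y\in C_h(m,s,a)}W_h\big(\varphi_h(m,s,a),y\big),\tag{2}
$$
with $\min\varnothing=\infty$. The policy $\pi_{\rm RA}$ takes a maximizing action, under any fixed rule for ties. The induced certificate is $\nu_{\rm RA}(x;C)=u(x,W_0(1,x))$.

### 2.3 What should the sets cover?

Let $\mathcal E$ be the event that $S_h\in C_h(M_{h-1},S_{h-1},A_h)$ for every $h$. Under $\pi_{\rm RA}$, recursion (2) gives
$$
W_0(M_0,S_0)\le W_1(M_1,S_1)\le\dots\le W_H(M_H,S_H)=r(S_H)\quad\text{on }\mathcal E.\tag{3}
$$
Coverage of the trajectory therefore makes $\nu_{\rm RA}$ a valid certificate. Optimizing over interfaces with memory $B$, under policy-coupled and universal coverage respectively, gives
$$
\mathrm{OPT}_1^B(\alpha)=\sup_C\big\{\mathbb E[\nu_{\rm RA}(X;C)]:\ \mathbb P^{\pi_{\rm RA}}(\mathcal E)\ge1-\alpha\big\},\tag{RA-CPO-1}
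$$
$$
\mathrm{OPT}_2^B(\alpha)=\sup_C\big\{\mathbb E[\nu_{\rm RA}(X;C)]:\ \mathbb P^{\pi}(\mathcal E)\ge1-\alpha\text{ for all }\pi\big\}.\tag{RA-CPO-2}
$$
By (3),
$$
\mathrm{OPT}_2^1(\alpha)\le\mathrm{OPT}_2^B(\alpha)\le\mathrm{OPT}_1^B(\alpha)\le\mathrm{OPT}(\alpha).\tag{4}
$$

## 3 The exact price of the interface

This section bounds the gap in (4) and shows that the bound is sharp.

### 3.1 What memoryless sets always achieve

Let $Z$ take finitely many values in $(-\infty,\infty]$. For $t\in[0,1]$, define the upper quantile $\mathrm{Quantile}^+_t[Z]=\max\{c\le\infty:\mathbb P(Z<c)\le t\}$. Given levels $p=(p_1,\dots,p_H)\in[0,1]^H$, set $\theta_H(s;p)=r(s)$ and
$$
\gamma_h(s,a;p)=\mathrm{Quantile}^+_{p_h}\big[\theta_h(Y_h(s,a);p)\big],\qquad \theta_{h-1}(s;p)=\max_a\gamma_h(s,a;p).
$$
The stagewise version of the threshold sets of Zheng and Jin is
$$
C_h(s,a)=\{y:\ \theta_h(y;p)\ge\gamma_h(s,a;p)\}.\tag{5}
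$$
Since $\theta_h$ depends only on $p_{h+1},\dots,p_H$, the first level may vary with $x$ without giving the sets any memory. The proof of Theorem 1 is in Appendix A.1.

**Theorem 1 (Achievability).** *Let $(\pi,\eta)$ be feasible for RA-DPO at level $F_H(\alpha)$. There are constants $p_2,\dots,p_H$ and a first level $p_1(X,\Xi)$ for which the sets (5) have universal coverage $1-\alpha$ and satisfy $\nu_{\rm RA}(X;C)\ge\eta(X)$. In particular,*
$$\mathrm{OPT}_2^1(\alpha)\ge\mathrm{OPT}(F_H(\alpha)).$$

For $H=1$, all terms in (4) are therefore equal, which is the known one-stage equivalence.

### 3.2 What bounded memory cannot improve

The sets (5) are very restricted. They have no memory, they cover every policy, and after the first stage they use the same level in every state. In the worst case, removing all three restrictions gains nothing. The problem in Theorem 2 is constructed in Section 4 and analyzed in Appendix A.4.

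**Theorem 2 (Matching lower bound).** *Let $H,B\ge1$, $\beta\in(0,1)$ and $\delta>0$. There is an $H$-stage problem with one action, a $\{0,1\}$-valued utility and $u_{\max}=1$ such that:*

*(a) the certificate $\eta\equiv1$ fails with probability at most $F_H(\beta)+\delta$;*

*(b) every interface $C$ with memory $B$ satisfies*
$$\mathbb P(\mathcal E^c)\ge\beta\,\mathbb E[\nu_{\rm RA}(X;C)]-\delta .$$

As there is only one action, the loss comes entirely from expressing the certificate through sets. Inequality (b) is linear, so it survives averaging over training and calibration data that are independent of the test trajectory. It thus applies to any conformal procedure that outputs such an interface.

Combining the theorems gives the exact price. The proof is in Appendix A.5.

**Corollary 3.** *Fix $H,B\ge1$, $\alpha,\varepsilon\in(0,1)$ and $j\in\{1,2\}$.*

*(a) The inequality $\mathrm{OPT}_j^B(\alpha)\ge\mathrm{OPT}(\varepsilon)$ holds for all $H$-stage problems if and only if $\varepsilon\le F_H(\alpha)$.*

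*(b) Over all $H$-stage problems,*
$$\inf\ \frac{\mathrm{OPT}_j^B(\alpha)}{\mathrm{OPT}(\alpha)}=\frac{\alpha}{F_H^{-1}(\alpha)}.$$

As $\alpha\to0$, the ratio is asymptotic to $(H!)^{-1/H}\alpha^{1-1/H}$. As $H\to\infty$, it tends to $\alpha$, the fraction guaranteed by simply reporting empty sets with probability $\alpha$.

**Remark (Unbounded memory).** The problem in Theorem 2 must depend on $B$, because an interface that records the whole history is lossless. Given $(\pi,\eta)$, use full sets everywhere except at stage $H$ when all actions agree with $\pi$. There use $\{y:u(X,r(y))\ge\eta(X)\}$. Then $\nu_{\rm RA}\ge\eta$, and any policy is uncovered only on trajectories where it agrees with $\pi$ and $\eta$ fails. This is the padding argument of Zheng and Jin. Theorem 2 shows that no memory budget depending only on $H$ and $\alpha$ recovers any part of its worst-case advantage.

### 3.3 Both one-stage equivalences fail on small problems

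For memoryless sets, the order $\alpha^{1-1/H}$ already appears with few states and a utility that ignores the baseline. The proof is in Appendix A.6.

**Proposition 4.** *Let $H\ge2$ and $\alpha\in(0,1)$. There are problems whose utility equals a binary score, with $u_{\max}=1$, such that:*

*(a) with one action and at most $H+1$ states per stage, $\mathrm{OPT}(\alpha)\ge1/H$ but $\mathrm{OPT}^1_1(\alpha)\le H\alpha^{1-1/H}$;*

*(b) with two actions and three states, $\mathrm{OPT}^1_1(\alpha)=1$ but $\mathrm{OPT}^1_2(\alpha)\le\alpha^{1-1/H}$.*

In both examples the direct certificate takes credit for $H$ attempts at a cure. The sets cannot, because they must also cover a patient who falls ill late in (a), or a policy that delays treatment in (b).

## 4 Constructing the extremal problem

By (3), an interface must place a nondecreasing sequence between the baseline target and the final score. Our chain is driven by a hidden random walk, and the target is met if the walk travels a total distance $k$. We arrange that an interface must, in effect, divide this distance among the stages without seeing the steps. The steps are nearly exponential, so no division is better than another.

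The difficulty is that consecutive states are correlated, and an interface could use that correlation, or its memory, to adapt to the steps. The next lemma prevents this. Its proof is in Appendix A.2. For an increasing sequence $V$, write $V_I=\{V_i:i\in I\}$.

**Lemma 5 (Hidden interleaving).** *For all $n\ge1$, $L\ge2n$ and $\delta_0>0$, there are an integer $N$ and a random sequence $V_1<\dots<V_L$ in $[N]$ with the following property. If $I,J,I',J'$ are $n$-subsets of $[L]$ with $I\cap J=I'\cap J'=\varnothing$, then for all $f,g:\binom{[N]}n\to[0,1]$,*
$$\big|\mathbb E[f(V_I)g(V_J)]-\mathbb E[f(V_{I'})g(V_{J'})]\big|\le\delta_0 .$$

Fix $H,B,\beta,\delta$ as in Theorem 2, and now let $\lambda=\log\frac1{1-\beta}$.

**Step 1: the hidden walk.** For an integer $k>H$, put $\tau=\lambda/(k-H)$ and $D_h=\min\{\lfloor E_h/\tau\rfloor,k\}$. Each value $0,\dots,k$ has positive probability, and
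$$
\mathbb P(D_h\ge d)\le e^{-\tau d}\quad\text{for every integer }d.\tag{6}
$$
If $\sum_hD_h<k$, no step is truncated, so $\sum_hE_h<\tau(k+H)=\lambda\frac{k+H}{k-H}$. By (1), we can fix $k$ so large that
$$
\mathbb P\big(\textstyle\sum_hD_h<k\big)\le F_H(\beta)+\delta.\tag{7}
$$

**Step 2: windows of scores.** Draw $V$ independently of the walk, using Lemma 5 with
$$
n=k+1,\qquad L=(H+1)\big((H+1)k+1\big),\qquad\delta_0=\frac{\delta}{HB^H(k+2)^{H+1}} .
$$
For $0\le h\le H$, let $Z_h$ be the set with elements $Z_h[0]<\dots<Z_h[k]$, where
$$
Z_h[l]=V_{(H+1)(D_1+\dots+D_h+l)+h+1}.
$$
Different stages use different indices modulo $H+1$, so their windows are disjoint. When $D_h=i$, the windows $s=Z_{h-1}$ and $s'=Z_h$ satisfy, for all $0\le l,l'\le k$,
$$
s[l]<s'[l']\ \text{ if }l\le l'+i,\qquad s[l]>s'[l']\ \text{ if }l>l'+i.\tag{8}
$$

**Step 3: the Markov chain.** The windows need not be Markov, so we keep only the laws of consecutive pairs. Let $\mathcal S_h$ be the support of $Z_h$, and define
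$$
K_h^i(s'\mid s)=\mathbb P(Z_h=s'\mid Z_{h-1}=s,\,D_h=i),\qquad P_h=\sum_{i=0}^k\mathbb P(D_h=i)\,K_h^i .
$$
Because $D_h$ is independent of $Z_{h-1}$, these kernels are well defined, and $P_h$ is the law of $Z_h$ given $Z_{h-1}$. Our problem has $X\sim Z_0$, transitions $P_h$, and
$$
r(s)=s[0],\qquad u(x,z)=\mathbf 1\{z\ge x[k]\}.
$$
Thus $S_h$ has the same law as $Z_h$. We realize the chain by drawing a fresh copy $G=(G_1,\dots,G_H)$ of the steps, independent of $X$, and then drawing $S_h\sim K_h^{G_h}(\cdot\mid S_{h-1})$. Property (8) holds almost surely for $(s,s',i)=(S_{h-1},S_h,G_h)$.

Two consecutive states determine the step between them. Nevertheless, products of functions of single states reveal almost nothing about the steps. The proof is in Appendix A.3.

**Lemma 6 (Decoupling).** *For all functions $f_h:\mathcal S_h\to[0,1]$ and all $i\in\{0,\dots,k\}^H$,*
$$\Big|\mathbb E\Big[\prod_{h=0}^Hf_h(S_h)\,\Big|\,G=i\Big]-\mathbb E\Big[\prod_{h=0}^Hf_h(S_h)\Big]\Big|\le H\delta_0 .$$

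**Remark (Utilities that ignore the baseline).** Use the same chain with the score itself as the utility. By Theorem 2, the certificate $\eta(x)=x[k]$ fails with probability at most $F_H(\beta)+\delta$, while every interface with memory $B$ and $\nu_{\rm RA}\ge\eta$ has miscoverage at least $\beta-\delta$. The domination statement of Theorem 1 is therefore sharp for these utilities too.

## Discussion

Prediction sets with bounded memory are a lossless interface for every problem only when there is one stage. Over $H$ stages, their worst-case price is given by $F_H$ for both coverage notions and every fixed memory size, and nested-quantile sets attain it.

The results have three limitations. Theorem 1 is a population statement, and we do not give a calibration procedure for it. The extremal problems are very large, since $N$ is a hypergraph Ramsey number, and the exact price for a given number of states remains open. Finally, the constant in Corollary 3(b) is approached using baseline-dependent targets. For the average value of utilities that ignore the baseline, we determine only the order in $\alpha$, and only for memoryless sets.

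## A Technical proofs

### A.1 Proof of Theorem 1

The definition of the upper quantile gives
$$
\mathrm{Quantile}^+_t[Z]<c\iff t<\mathbb P(Z<c).\tag{9}
$$
Each set (5) therefore has conditional miscoverage at most $p_h$. Backward induction in (2) gives $W_h\ge\theta_h$.

**Step 1: random levels.** Fix $c\in(-\infty,\infty]$, let $U$ be uniform on $[0,1]^H$, and put $f_h(s)=\mathbb P(\theta_h(s;U)<c)$. For every action $a$, (9) gives
$$
f_{h-1}(s)\le\mathbb P\Big(U_h<\sum_yP_h(y\mid s,a)\,\mathbf 1\{\theta_h(y;U)<c\}\Big)=\sum_yP_h(y\mid s,a)f_h(y).
$$
The equality holds because $\theta_h$ does not depend on $U_h$. Hence $f_h(S_h)$ is a submartingale under every policy, and
$$
f_0(x)\le\mathbb P^\pi\big(r(S_H)<c\mid X=x,\Xi=\xi\big).\tag{10}
$$

**Step 2: choosing the levels.** Let $c(x,\xi)$ be the smallest $z\in r(\mathcal S_H)\cup\{\infty\}$ with $u(x,z)\ge\eta(x,\xi)$. Feasibility gives $\mathbb P^\pi(r(S_H)<c(X,\Xi))\le F_H(\alpha)$. For $q=(p_2,\dots,p_H)$, define
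$$
p_1(x,\xi;q)=\min_a\mathbb P\big(\theta_1(Y_1(x,a);q)<c(x,\xi)\big),\qquad b(q)=\mathbb E[p_1(X,\Xi;q)].
$$
By (9), $\theta_0(x;t,q)<c(x,\xi)$ if and only if $t<p_1(x,\xi;q)$. Applying (10) with $c=c(x,\xi)$ and averaging over $(X,\Xi)$ gives $\int b(q)\,dq\le F_H(\alpha)$. The integral is over $[0,1]^{H-1}$, read as a single point of mass one when $H=1$.

Let $\rho(q)=\prod_{h\ge2}(1-p_h)$. The set $\Delta=\{q:\rho(q)\ge1-\alpha\}$ has positive measure. Since $-\log(1-U_h)$ is standard exponential,
$$
\int_\Delta\Big(1-\frac{1-\alpha}{\rho(q)}\Big)dq=\mathbb P\Big(\prod_{h=1}^H(1-U_h)\ge1-\alpha\Big)=F_H(\alpha)\ge\int_\Delta b(q)\,dq .
$$
Some $q\in\Delta$ thus satisfies $(1-b(q))\rho(q)\ge1-\alpha$.

**Step 3: coverage and value.** Use this $q$ and the first level $p_1(X,\Xi;q)$. Then $W_0\ge\theta_0\ge c$, so $\nu_{\rm RA}\ge\eta$. Under any policy, successive conditioning bounds the probability of $\mathcal E$ below by
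$$\mathbb E[1-p_1(X,\Xi;q)]\,\rho(q)\ge1-\alpha.\qquad\blacksquare$$

### A.2 Proof of Lemma 5

We use the finite minimax theorem and two classical results.

- *Ramsey's theorem* (Ramsey, 1930). Given a subset size, a number of colours and a target size, the following holds for all large $N$. Every colouring of the subsets of $[N]$ of the given size is constant on those inside some set of the target size.
- *Hilbert's inequality* (Hardy et al., 1952). For real vectors $x,y$, we have $\big|\sum_{a\ne b}x_ay_b/(b-a)\big|\le4\|x\|_2\|y\|_2$. The sharp constant is $3.14\ldots$

Put $\kappa=\delta_0/(4n^2+1)$, and fix an integer $t$ with $\log t\ge1+4/\kappa$.

**Step 1: a finite game.** A hider picks $v_1<\dots<v_L$ in $[N]$. A tester picks $\{0,1\}$-valued functions $f,g$ and a quadruple $\omega=(I,J,I',J')$ as in the lemma. The tester receives $f(v_I)g(v_J)-f(v_{I'})g(v_{J'})$.

It suffices to show that the value of this game is at most $\delta_0$ for large $N$. We then take $V$ to be the hider's optimal mixed strategy. Exchanging the two pairs gives the absolute value, and bilinearity extends the bound to $[0,1]$-valued functions.

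By the minimax theorem, we may fix a mixed strategy of the tester and look for one $v$ with expected payoff at most $\delta_0$. For $n$-sets $A,A'$, let
$$\Gamma_\omega(A,A')=\mathbb E[f(A)g(A')\mid\omega],$$
with $\Gamma_\omega=0$ if $\omega$ has probability zero.

**Step 2: a homogeneous set.** The *pattern* of a disjoint pair $(A,A')$ is the set $\sigma\subset[2n]$ of ranks that $A$ occupies in $A\cup A'$. A $2n$-set and a pattern determine such a pair. Colour each $2n$-subset of $[N]$ by the list of numbers $\lfloor\Gamma_\omega(A,A')/\kappa\rfloor$, over all $\omega$ and all patterns.

The number of colours depends on neither $N$ nor the tester's strategy. For $N$ large in terms of $n,L,\delta_0$, Ramsey's theorem therefore gives a set $R$ of size $L+t$ and constants $c_{\omega,\sigma}$ such that
$$
0\le\Gamma_\omega(A,A')-c_{\omega,\sigma}<\kappa\quad\text{whenever }A,A'\subset R\text{ have pattern }\sigma.\tag{11}
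$$

**Step 3: the pattern hardly matters.** Suppose $j\in\sigma$ and $j+1\notin\sigma$, with $j<2n$. Let $\sigma'$ be obtained from $\sigma$ by replacing $j$ with $j+1$. In $R$, choose in increasing order $j-1$ elements, a block $z_1<\dots<z_t$, and $2n-j-1$ further elements. Give the elements outside the block the ranks $[2n]\setminus\{j,j+1\}$, and split them into $A_0$ and $A_0'$ according to $\sigma$.

The pair $(A_0\cup\{z_a\},A_0'\cup\{z_b\})$ has pattern $\sigma$ if $a<b$ and pattern $\sigma'$ if $a>b$. Write $\Gamma_{ab}$ for the value of $\Gamma_\omega$ at this pair. Apply Hilbert's inequality to $x_a=f(A_0\cup\{z_a\})$ and $y_b=g(A_0'\cup\{z_b\})$, and average given $\omega$:
$$
\Big|\sum_{a<b}\frac{\Gamma_{ab}-\Gamma_{ba}}{b-a}\Big|\le4t .
$$
By (11), every numerator is within $\kappa$ of $c_{\omega,\sigma}-c_{\omega,\sigma'}$. Moreover,
$$\sum_{a<b}\frac1{b-a}=\sum_{d=1}^{t-1}\frac{t-d}d\ge t(\log t-1)\ge\frac{4t}\kappa .$$
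It follows that $|c_{\omega,\sigma}-c_{\omega,\sigma'}|\le2\kappa$.

Every pattern is at most $n^2$ such exchanges away from $[n]$. For fixed $\omega$, any two of the constants thus differ by at most $4n^2\kappa$. By (11), any $v$ contained in $R$ has expected payoff at most $(4n^2+1)\kappa=\delta_0$. $\blacksquare$

### A.3 Proof of Lemma 6

Let $e_h$ be the expectation of $\prod_lf_l(S_l)$ when the first $h$ transitions use $P_1,\dots,P_h$ and each later transition $l$ uses $K_l^{i_l}$. The two expectations in the lemma are $e_0$ and $e_H$. It suffices to show $|e_{h-1}-e_h|\le\delta_0$.

The two chains defining $e_{h-1}$ and $e_h$ differ only at transition $h$, and in both $S_{h-1}$ has the law of $Z_{h-1}$. They share the $[0,1]$-valued functions
$$
f(s)=\mathbb E\Big[\prod_{l<h}f_l(S_l)\,\Big|\,S_{h-1}=s\Big],\qquad g(s')=\mathbb E_{S_h=s'}\Big[\prod_{l\ge h}f_l(S_l)\Big],
$$
where the second expectation runs the kernels $K_l^{i_l}$, $l>h$, from $s'$. Extend $f$ and $g$ by zero to all $n$-subsets of $[N]$. The Markov property and the independence of $D_h$ and $Z_{h-1}$ give
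$$
e_{h-1}=\mathbb E[f(Z_{h-1})g(Z_h)\mid D_h=i_h],\qquad e_h=\mathbb E[f(Z_{h-1})g(Z_h)].
$$
Since $V$ is independent of the walk, both are averages of numbers $\mathbb E[f(V_I)g(V_J)]$ with $I\cap J=\varnothing$. By Lemma 5, all these numbers lie in an interval of length $\delta_0$. $\blacksquare$

### A.4 Proof of Theorem 2

We use the problem of Section 4.

**Part (a).** Put $l_h=\max\{k-G_1-\dots-G_h,\,0\}$. Then $l_0=k$ and $l_{h-1}\le l_h+G_h$. By (8), $S_{h-1}[l_{h-1}]<S_h[l_h]$ for every $h$. If $\sum_hG_h\ge k$, then $l_H=0$, and so $X[k]<S_H[0]=r(S_H)$. Now apply (7).

**Part (b).** The claim is preserved by averaging over the seed, so we may take the interface to be deterministic.

**Step 1: coverage requires long steps.** Define the rank of the plan value within the current window:
$$
T_h=\#\{l:\ S_h[l]\le W_h(M_h,S_h)\}\in\{0,\dots,k+1\}.
$$
Then $T_H=1$, and $\nu_{\rm RA}(X;C)=\mathbf 1\{T_0=k+1\}$. On $\mathcal E$, every $l$ with $0\le l\le T_{h-1}-G_h-2$ satisfies, by (8) and (3),
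$$
S_h[l]<S_{h-1}[l+G_h+1]\le W_{h-1}(M_{h-1},S_{h-1})\le W_h(M_h,S_h).
$$
Hence $T_h\ge T_{h-1}-G_h-1$. Up to a null set,
$$
\mathcal E\subseteq\{G_h\ge T_{h-1}-T_h-1\text{ for all }h\in[H]\}.\tag{12}
$$

**Step 2: the ranks are nearly independent of the steps.** The record $Q=(M_1,\dots,M_H,T_0,\dots,T_H)$ has at most $B^H(k+2)^{H+1}$ values. Fix one value $q=(m_1,\dots,m_H,t_0,\dots,t_H)$, and let $m_0=1$.

Let $f_h(s)$ be the indicator that $W_h(m_h,s)$ has rank $t_h$ in $s$ and, if $h<H$, that the memory update at $(m_h,s)$ is $m_{h+1}$. Then $\mathbf 1\{Q=q\}=\prod_hf_h(S_h)$. Lemma 6 gives
$$
\sum_{q,i}\big|\mathbb P(Q=q,G=i)-\mathbb P(Q=q)\,\mathbb P(G=i)\big|\le B^H(k+2)^{H+1}H\delta_0=\delta .
$$
Replacing $G$ by a copy $G'$ independent of $Q$ therefore changes the probability of the right side of (12) by at most $\delta$.

**Step 3: every division of the distance is costly.** On the event $T_0=k+1$, inequality (6) and a telescoping sum give
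$$
\mathbb P\big(G'_h\ge T_{h-1}-T_h-1\text{ for all }h\mid Q\big)\le e^{-\tau(T_0-T_H-H)}=e^{-\tau(k-H)}=1-\beta .
$$
Bounding this conditional probability by one elsewhere, we obtain
$$
\mathbb P(\mathcal E)\le1-\beta\,\mathbb P(T_0=k+1)+\delta=1-\beta\,\mathbb E[\nu_{\rm RA}(X;C)]+\delta.\qquad\blacksquare
$$

### A.5 Proof of Corollary 3

**Part (a).** Sufficiency follows from Theorem 1 and (4). If $\varepsilon>F_H(\alpha)$, choose $\beta>\alpha$ and $\delta>0$ with $F_H(\beta)+\delta\le\varepsilon$ and $\alpha+\delta<\beta$. The problem of Theorem 2 has $\mathrm{OPT}(\varepsilon)=1$ and $\mathrm{OPT}_j^B(\alpha)\le(\alpha+\delta)/\beta<1$.

**Part (b).** Let $\beta^*=F_H^{-1}(\alpha)\ge\alpha$. By Theorem 1, any certificate $\eta$ feasible at level $\alpha$ is dominated by that of memoryless sets with universal miscoverage at most $\beta^*$. Using an independent coin, report those sets with probability $\alpha/\beta^*$ and full sets otherwise. The universal miscoverage is at most $\alpha$. Since $u\ge0$, the value is at least $(\alpha/\beta^*)\mathbb E[\eta(X)]$.

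Conversely, take $\beta<\beta^*$ and $0<\delta\le\alpha-F_H(\beta)$. The problem of Theorem 2 has $\mathrm{OPT}(\alpha)=1$ and $\mathrm{OPT}_j^B(\alpha)\le(\alpha+\delta)/\beta$. Let $\delta\downarrow0$ and then $\beta\uparrow\beta^*$. $\blacksquare$

### A.6 Proof of Proposition 4

Put $p=\alpha^{1/H}$. In both problems *cured* is absorbing, and the score is one exactly when the final state is cured. All plan values lie in $\{0,1,\infty\}$.

**Part (a).** A patient's type $j$ is uniform on $\{0,\dots,H-1\}$. Type $j$ stays in its own dormant state before time $j$ and is *ill* at time $j$. At each stage, an ill patient remains ill with probability $p$ and is otherwise cured. The certificate that equals one for type $0$ and zero for the others fails with probability $p^H/H\le\alpha$. So $\mathrm{OPT}(\alpha)\ge1/H$.

Fix the seed, and suppose some type has $\nu_{\rm RA}=1$. Its never-cured path has score zero, so by (3) the sets exclude a transition on that path. If this transition starts from a dormant state, that type is never covered. If it is ill-to-ill at stage $h$, then type $h-1$ is uncovered with probability at least $p$. In either case the miscoverage is at least $p/H$.

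Averaging over the seed gives $\alpha\ge(p/H)\,\mathbb E[\nu_{\rm RA}]$ for every feasible memoryless interface.

**Part (b).** The patient starts ill. The action *treat* cures with probability $1-p$, and *wait* leaves the state unchanged. A third state, *lost*, is absorbing and is never entered.

For treatment in a state other than lost, report $\{\text{ill},\text{cured}\}$ at stages $h<H$ and $\{\text{cured}\}$ at stage $H$. Report full sets everywhere else. By backward induction, lost has plan value zero, while in the other states treating has value one and waiting has value zero. Thus $\pi_{\rm RA}$ always treats, $\nu_{\rm RA}=1$, and the miscoverage is $p^H=\alpha$. This proves $\mathrm{OPT}_1^1(\alpha)=1$.

Now take any memoryless interface, and fix a seed for which $W_0(\text{ill})\ge1$. Let $h$ be the first time with $W_h(\text{ill})=0$, and let $a$ be a maximizing action for the ill state at stage $h$. Then $\text{ill}\notin C_h(\text{ill},a)$. The policy that waits for $h-1$ stages and then takes $a$ is uncovered with probability at least $p$.

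Using this policy for each such seed, universal coverage requires $\alpha\ge p\,\mathbb E[\nu_{\rm RA}]$. $\blacksquare$
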